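# Optimal Regret of Count-Based Critical Payments in Budgeted Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing platform with budget $B$ repeatedly recruits $K$ of $I$ workers, ranks them by a learned index per unit bid, and makes critical payments. Liu *et al.* state that such a mechanism has $O(\log B)$ regret against a benchmark that hires the best team at its bids. We show that no mechanism achieves this if it is truthful and individually rational within each round and consults the past only through the workers' undated lists of observations. We also find the optimal regret exponents for fixed $I$ and $K$. If each index uses only its own worker's list, the exponent is $1/2$ for $I=K+1$ and $K/(2K+1)$ for $I\ge K+2$. If indices use all lists, it is $K/(K+I-1)$. If any auction format is allowed, it is at least $1/I$, with equality for $I\ge 3K/2$. The lower bounds hold at almost every bid vector whose benchmark team is strictly optimal, even when qualities are known. Finally, we compute the limiting regret per unit budget of the mechanism of Liu *et al.*, which is generically positive for $K\ge2$.**

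***Index Terms*—Mobile crowdsensing, combinatorial multi-armed bandit, critical payment, index policy, regret lower bound.**

## I. Introduction

Mobile crowdsensing (MCS) platforms buy measurements from workers whose quality is unknown and whose costs are private. A common design gives each difficulty its own tool. A bandit index estimates quality, and a critical payment rewards honest bidding. The CMAB-DTD framework of Liu *et al.* [1] applies this design to dynamic truth discovery.

The guarantee in [1] is unusually strong. Its benchmark knows the best team and pays that team only its bids, yet [1, Theorem 2] bounds the regret logarithmically in the budget $B$. This requires the platform both to hire the right team and to pay almost nothing above the bids. The proof does not establish the second requirement. The last step of [1, Eq. (48)] omits the term $Bu^*(1/C^*-1/C^\star)$, which compares the team's bids $C^*$ with its critical payments $C^\star$ under known qualities.

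This leaves open whether a better analysis, index, or auction could deliver the bound. We answer that question for *count-based* rules, which remember what each worker's selections revealed but not when they occurred. The obstacle is that bids can influence the state of such a rule only through selection counts. A platform that rarely hires a wrong team can reach few counts. It can therefore offer few prices, and typical bids are far from all of them.

### A. Contributions of This Work

Throughout, $I$ and $K$ are fixed. Truthfulness means truthfulness within a round, which is the property proved in [1].

- *Exploration–Overpayment Tradeoff:* We bound from below the overpayment of every count-based rule in terms of its number of wrong selections. Wherever the benchmark team is strictly optimal, this gives polynomial regret for almost all bids. Logarithmically many wrong selections force nearly linear average regret (Theorems 1 and 2).
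- *Matching Constructions:* We attain every exponent in Table I, the last one for $I\ge3K/2$ (Theorem 3).
- *Actual Regret of CMAB-DTD:* Its limiting prices are set by the $K$-th best worker, rather than the $(K+1)$-th. This determines the linear term of its regret (Theorem 4).

**TABLE I.** Parameters of each class and its regret exponent $\gamma=\mu/(\mu+\nu)$.

| Class of rules | $\nu$ | $\mu$ | $\gamma$ |
|---|---|---|---|
| Local index, $I=K+1$ | $K$ | $K$ | $1/2$ |
| Local index, $I\ge K+2$ | $K+1$ | $K$ | $K/(2K+1)$ |
| Pooled index | $I-1$ | $K$ | $K/(K+I-1)$ |
| General auction | $I-1$ | $1$ | $1/I$ |

### B. Paper Organization

Section II reviews earlier work. Sections III and IV define the model and the classes of rules. Section V gives the constructions, Section VI proves the bounds, and Section VII concludes.

## II. Related Work

Gao *et al.* [2] and Xiao *et al.* [3] combined upper confidence bound (UCB) indices with critical payments under a budget, and [1] follows their design. Lower bounds for ordinary and combinatorial bandits [4], [5] measure the cost of identifying good arms. They are logarithmic on a fixed instance and do not concern payments.

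Another line of work requires truthfulness over the whole horizon. Babaioff *et al.* [6] and Devanur and Kakade [7] proved worst-case $T^{2/3}$ lower bounds for deterministic truthful mechanisms over $T$ rounds. Chen *et al.* [8] studied contextual procurement with payment estimates frozen before bids can influence them. Our bounds use weaker incentive constraints and a pay-as-bid benchmark, and they hold on fixed instances with known qualities.

The closest work is that of Feng *et al.* [9]. For myopic advertisers with fixed values and a positive gap, they showed that a UCB auction earns more than the second-price benchmark. Rashid *et al.* [10] observed empirically that optimism about losing bidders raises prices. Theorem 4 quantifies this known effect for the $K$-winner mechanism of [1]. Our main results determine how closely any count-based rule can approach the bids themselves.

Our constructions locate a fixed bid by successive comparisons, as in posted pricing [11]. The local construction lets each worker omit one block of digits. It is related to the covering results of Alon *et al.* [12] on small sets that contain a translate of every set of a given size. To our knowledge, the tradeoff and the exponents in Table I are new.

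## III. System Overview

There are $I$ workers, and $1\le K<I$. Worker $i$ submits one bid $b_i\in[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}$. We write $b(S)=\sum_{i\in S}b_i$.

In round 1, every worker is hired at price $c_{\max}$. In round $t\ge2$, the platform hires a team $\mathcal K^t$ of size $K$ and pays $p_i^t$ to each member. It stops before the first round that it cannot afford. The last executed round is $\omega$.

The $k$-th selection of worker $i$ reveals an observation $Y_{i,k}$. In [1], this is $R/K-\bar\sigma_i-q$, where $q$ combines completion time and sensing error. As in the analysis of [1], observations are independent and bounded, and those of worker $i$ are identically distributed with mean $a_i$. We assume that they lie in a known interval $[y_{\min},y_{\max}]\subset(0,\infty)$ and that their laws do not depend on the bids.

If worker $i$ has been selected $\kappa_i$ times, its *list* is $(Y_{i,1},\dots,Y_{i,\kappa_i})$. The list reveals $\kappa_i$ but contains no dates.

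Given the past, hiring $S$ yields expected utility $U(S)>0$, a fixed function of $S$. This covers additive revenue, as well as the accuracy-aware utility of [1] when its mean does not vary between rounds.

## IV. Design Details and Problem Formulation

### A. Recruitment Rules

*Definition 1 (Index Rule):* An index rule assigns each worker a number $\phi_i>0$ and hires the $K$ workers with the largest ratios $\phi_i/b_i$, breaking ties in a fixed order. If worker $j$ ranks $(K+1)$-th, winner $i$ receives

$$p_i^t=\min\{\phi_i b_j/\phi_j,\ c_{\max}\}.\tag{1}$$

*Definition 2 (Count-Based Rules):* All rules below are measurable. They may use $t$, $B$, worker identities, and a shared random seed independent of the bids.

- A *local* rule is an index rule in which $\phi_i$ otherwise depends only on the list of worker $i$.
- A *pooled* rule is an index rule in which each $\phi_i$ may depend on all lists.
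- A *general* rule uses all lists to choose any deterministic truthful one-round auction. The auction hires $K$ workers, pays each winner an amount in $[b_i,c_{\max}]$, and pays losers nothing.

These rules cannot consult selection dates, past payments, or the remaining budget. CMAB-DTD is local. By [1, Eqs. (21), (22)], its index is

$$\phi_i=\bar Y_i+\sqrt{g_t/\kappa_i},\tag{2}$$

where $\bar Y_i$ is the mean of the list and $g_t=\Theta(\ln t)$ is deterministic and nondecreasing. The standard KL-UCB and Thompson sampling indices are also local.

For each class, we take $\nu,\mu,\gamma$ from Table I and put $\rho=\nu/\mu$. Thus $\gamma=1/(1+\rho)$.

### B. Problem Formulation

Let $r_i=a_i/b_i$. A bid vector is *separated* if the $K$-th largest $r_i$ exceeds the $(K+1)$-th. The top $K$ workers then form the benchmark team $\mathcal K^*$. Put $u^*=U(\mathcal K^*)$ and $C^*=b(\mathcal K^*)$. The expected regret of [1, Definition 5] is

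$$\mathrm{Reg}(B)=\frac{Bu^*}{C^*}-\mathbb E\sum_{t=1}^{\omega}U(\mathcal K^t).\tag{3}$$

*Definition 3 (Regular Bids):* A separated vector in $(c_{\min},c_{\max})^I$ is *regular* if $U(S)/b(S)<u^*/C^*$ for every other team $S$ of size $K$. A *regular box* is a product of closed intervals of positive length, all of whose points are regular with the same $\mathcal K^*$.

Regularity says that the benchmark team is strictly optimal. Regular vectors form an open set, which is a countable union of regular boxes. For statistically identical workers, almost every vector is regular.

Call round $t\ge2$ *right* if $\mathcal K^t=\mathcal K^*$, and *wrong* otherwise. Let $W$ be the number of wrong rounds. Define the overpayment in round $t$ and the total overpayment by

$$o_t=\sum_{i\in\mathcal K^t}(p_i^t-b_i),\qquad P=\sum_{t=2}^{\omega}o_t.$$

*Lemma 1:* For separated bids, $\mathrm{Reg}(B)\le C(1+\mathbb EW+\mathbb EP)$ for some constant $C$. On a regular box, there are constants $c,C>0$ such that every rule satisfies

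$$\mathrm{Reg}(B)\ge c(\mathbb EW+\mathbb EP)-C.$$

*Proof:* Put $\lambda=u^*/C^*$. Round 1 costs $Ic_{\max}$, and at most $Kc_{\max}$ remains unspent. Hence

$$\mathrm{Reg}(B)=\mathbb E\sum_{t=2}^{\omega}\big[\lambda b(\mathcal K^t)-U(\mathcal K^t)\big]+\lambda\,\mathbb EP+O(1).$$

The bracket is bounded and vanishes in right rounds. On a regular box, compactness gives positive lower bounds for $\lambda$ and for the bracket in wrong rounds. ■

## V. Rate-Optimal Recruitment Framework

The rules in this section serve to show that the lower bounds are tight. They take an integer parameter $M\ge2$.

We work with log-indices $\psi_i=\ln\phi_i$ and *scores* $z_i=\psi_i-\ln b_i$. By (1), if $j$ ranks $(K+1)$-th, each winner $i$ satisfies

$$p_i^t-b_i=p_i^t(1-b_i/p_i^t)\le c_{\max}(z_i-z_j).\tag{4}$$

Put $\delta_0=1+\ln(c_{\max}/c_{\min})$, and fix an integer

$$\Lambda\ge(K+2)\delta_0+\ln(y_{\max}/y_{\min}).$$

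A log-index advantage of $\Lambda$ outweighs any difference in bids.

### A. Exploration and the Clock Rule

Every construction starts with a fixed schedule of $IM$ rounds that selects each worker at least $M$ times. Log-indices $\pm2\Lambda$ enforce this schedule. Let $\hat a_i$ be the mean of worker $i$'s first $M$ observations.

The *clock rule* then uses

$$\psi_i=\ln\hat a_i-\max\{\Lambda-d_i/M,\,0\},\tag{5}$$

where $d_i$ is the number of rounds since exploration in which $i$ was not selected. Since $t$ and $\kappa_i$ determine $d_i$, this rule is local. It will attain $O(\sqrt B)$ regret for all $I>K$.

The smaller exponents require three *calibrated rules*. After exploration, each runs an announcement phase, a calibration phase, and a final phase.

### B. Storing Information in Selection Counts

A *duel* is a round in which two workers compete for one place, using log-indices in $[-\Lambda,\Lambda]$. A predetermined set of $K-1$ other workers, the *fillers*, use $2\Lambda$. All remaining workers use $-2\Lambda$. A worker *controls* a duel if it chooses the outcome by using $\pm\Lambda$ against an opponent who uses $0$.

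Set

$$h=\lceil(\log_2M)/K\rceil,\qquad H=Kh,\qquad F=I\,2^{H+2},\qquad J=I(I-1).$$

Then $M\le2^H\le2^KM$.

*1) Announcement:* Run blocks $r=0,\dots,J$, where block $r$ lasts $2^{J-r}F$ rounds.

In block 0, the indices are $\hat a_i$. Let $S$ be the team selected in that block. Each later block corresponds to an ordered pair $(i,k)$ of distinct workers. It repeats a duel between them, which $i$ controls and wins exactly when $i\in S$.

*2) Recording:* During calibration, one worker outside $S$ serves as the *sink*. Every other worker has $H$ slots, filled in order, with weights $\ell_m=2^{H+1-m}$ for $m=1,\dots,H$.

A *comparison* is a duel whose outcome depends on the bids. It is followed by some of the operations below. Each consists of controlled duels against the sink, and $\ell$ denotes the weight of the acting worker's next free slot.

- *Keep:* A duelist plays $\ell-1$ duels, winning all if it won the comparison and none otherwise. Including the comparison, it gains $\ell$ or $0$ selections. This fills its slot.
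- *Erase:* A duelist plays one duel and wins exactly when it lost the comparison. Including the comparison, it gains one selection in either case.
- *Copy:* A third worker plays $\ell$ duels, winning all or none according to the comparison's outcome. This fills its slot. The local rule does not use this operation.

### C. Price Calibration

Within this subsection, rename the members of $S$ as $1,\dots,K$ in order of identity, and call the first outsider $0$. These workers hold values $\psi_i$, initially zero, which they use in comparisons. Their scores initially differ by at most $\delta_0$.

To *bisect against an anchor $k$ with radius $\eta$*, worker $i$ makes successive comparisons with $k$. After comparison $r$, it decreases $\psi_i$ by $2^{-r}\eta$ if it won, and increases $\psi_i$ by that amount otherwise. The anchor's value stays fixed.

*1) Local Rule ($I\ge K+2$):* The second outsider is the sink. The role of anchor rotates, as follows.

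**Algorithm 1** Rotating-Anchor Calibration

1. For each stage $s=0,1,\dots,K$, make worker $s$ the anchor and perform Steps 2–3.
2. Each $i\in\{0,\dots,K\}\setminus\{s\}$ in turn bisects against $s$ for $h$ steps with radius $\delta_s$. After each comparison, $i$ keeps and $s$ erases.
3. Set $\delta_{s+1}=2^{1-h}\delta_s$.

Put $\delta=\delta_{K+1}$. Precision improves in all $K+1$ stages, while each worker records bits in only $K$ of them. This is the source of the ratio $\rho=(K+1)/K$.

In the final phase, worker $0$ uses $\psi_0$, each $i\in S$ uses $\psi_i+2\delta$, and all others use $-2\Lambda$.

*2) Pooled Rule:* Worker $0$ is both anchor and sink. Each $i\in S$ bisects against it for $(I-1)h$ steps with radius $\delta_0$.

The $(I-1)H$ outcomes are assigned to the $(I-1)H$ slots in a fixed order. If the slot belongs to $i$, then $i$ keeps. Otherwise, the slot's owner copies and then $i$ erases. The final phase is as above, with $\delta=2^{-(I-1)h}\delta_0$.

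*3) General Rule ($I\ge3K/2$):* Let $A=\{1,\dots,\lceil K/2\rceil\}$ and $\Gamma(b)=b(A)-b(S\setminus A)$. We locate this single number by bisection, starting from $\theta=0$.

Comparison $r$ hires $K-1$ fillers, together with worker $1$ if $\Gamma(b)\le\theta$ and worker $0$ otherwise. In the first case $\theta$ decreases by $2^{-r}Kc_{\max}$, and in the second it increases by that amount. We make $(I-1)H$ comparisons and record them as in the pooled rule. Put $\delta=2^{-(I-1)H}Kc_{\max}$.

The final-phase auction hires $S$, with two exceptions. If $\Gamma(b)>\theta+\delta$, it replaces $A$ by predetermined outsiders. If $\Gamma(b)<\theta-\delta$, it replaces $S\setminus A$. There are enough outsiders because $I-K\ge\lceil K/2\rceil$.

In both kinds of auction, a worker is hired exactly when its bid is at most a threshold, possibly infinite, that does not depend on that bid. It receives the smaller of this threshold and $c_{\max}$.

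## VI. Performance Analysis

### A. Lower Bound on Regret

We prove the tradeoff in a stronger form that allows extra memory. A *register* is a variable with $G$ possible values that every index or auction may read. It may be updated arbitrarily between rounds, even using the bids. Count-based rules have $G=1$.

Let $T=\lceil B/(2Kc_{\max})\rceil$. For all sufficiently large $B$, rounds $2,\dots,T+1$ are executed under every rule.

*Theorem 1:* Let $b$ be uniform on a regular box with shortest side $w$. For sufficiently large $B$, every rule in a class of Table I, equipped with a register of $G$ values, satisfies

$$\Pr\{W\le m,\ P\le p\}\le4IG\,(m+1)^{\nu}\Big(\frac{2p}{wT}\Big)^{\mu}\tag{6}$$

for all $0\le m\le T/4$ and $p>0$. The rule may know $U$ and all observation laws.

*Proof:* Condition on the seed and on the entire array $(Y_{i,k})$, which are independent of $b$. Each list is now determined by its length.

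Fix $t\in\{2,\dots,T+1\}$. If $W\le m$, the counts at the start of round $t$ satisfy

$$0\le t-1-\kappa_i\le m\quad(i\in\mathcal K^*),\qquad 0\le\kappa_j-1\le m\quad(j\notin\mathcal K^*).$$

Each count therefore has at most $m+1$ possible values. Their sum is $I+K(t-2)$, so there are at most $(m+1)^{I-1}$ count vectors. We now count the possible prices when round $t$ is right.

For an index rule, condition also on the bids outside $\mathcal K^*$. By (1), the $K$ prices are determined by the register, the identity $j$ of the $(K+1)$-th worker, and the count vector. For a local rule, only the $K+1$ counts of $\mathcal K^*\cup\{j\}$ matter. In either case, the price vector lies in a set of at most $IG(m+1)^\nu$ points. This set does not depend on the bids in $\mathcal K^*$.

For a general rule, fix $i\in\mathcal K^*$ and condition on all other bids. In a truthful auction, all winning bids of $i$ receive the same payment. Thus its price lies in a set of at most $G(m+1)^{I-1}$ numbers that does not depend on $b_i$.

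In each case, $\mu$ bids remain random. If $o_t\le\varepsilon$, each of them lies in $[p_i^t-\varepsilon,p_i^t]$. For a given price vector, this has probability at most $(\varepsilon/w)^\mu$. Hence the event

$$\mathcal E_t=\{W\le m,\ \text{round }t\text{ is right},\ o_t\le\varepsilon\}$$

has probability at most $IG(m+1)^\nu(\varepsilon/w)^\mu$.

Take $\varepsilon=2p/T$. If $W\le m$ and $P\le p$, at most $T/4$ rounds are wrong and at most $T/2$ have $o_t>\varepsilon$. So at least $T/4$ of the $T$ events $\mathcal E_t$ occur. Markov's inequality gives (6). ■

*Theorem 2:* Every count-based rule satisfies the following, with the parameters of its class.

1. Its average regret over any regular box is $\Omega(B^\gamma)$.
2. For almost every regular bid vector, $\limsup_{B\to\infty}\mathrm{Reg}(B)/B^\gamma>0$.
3. If $W/\ln B$ is bounded in probability for bids uniform on a regular box, its average regret over that box is $\Omega(B/(\ln B)^\rho)$.

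*Proof:* Fix a regular box and $\eta>0$. Let $\mathcal A_B$ be the set of bids in the box with $\mathrm{Reg}(B)\le\eta B^\gamma$.

For large $B$, Lemma 1 gives $\mathbb E(W+P)\le2\eta B^\gamma/c$ on $\mathcal A_B$. At each such bid vector, $W$ and $P$ are both at most $x=4\eta B^\gamma/c$ with probability at least $1/2$. Since $1\le x\le T/4$ for large $B$, Theorem 1 gives

$$\Pr\{b\in\mathcal A_B\}\le C_1x^{\nu+\mu}B^{-\mu}=C_2\eta^{\nu+\mu},\tag{7}$$

where $C_2$ does not depend on $\eta$ or $B$.

Choose $\eta$ so that (7) is at most $1/2$. Since the regret is at least $-C$ throughout the box, part 1 follows.

A bid vector that violates part 2 belongs to $\mathcal A_B$ for all large integers $B$. By Fatou's lemma and (7), such vectors have probability at most $C_2\eta^{\nu+\mu}$. Letting $\eta\to0$ and taking a countable union of boxes proves part 2.

For part 3, choose $m=C_3\ln B$ with $\Pr\{W\le m\}\ge1/2$ for large $B$. Then choose $p=c_3B/(\ln B)^\rho$, with $c_3>0$ small enough that (6) is at most $1/4$. We obtain $\Pr\{P>p\}\ge1/4$, and Lemma 1 applies. ■

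Thus the logarithmic bound on wrong selections in [1, Lemma 1] is incompatible with the logarithmic regret derived from it.

*Remark 1:* By Lemma 1 and (6), polylogarithmic average regret requires a register of at least $(\mu-o(1))\log_2B$ bits. Some memory restriction is necessary for a polynomial lower bound. An unrestricted platform could store the bids and use them as later prices.

### B. Upper Bound on Regret

*Lemma 2:* In every run of a calibrated rule, $O(M)$ rounds precede the final phase. Every final-phase round hires $S$ with overpayment $O(M^{-\rho})$.

*Proof:* A comparison recorded in a slot of weight $\ell$ takes at most $\ell+2$ rounds. Calibration therefore lasts at most $(I-1)(2^{H+1}+2H)<F$ rounds. Since $F=O(M)$ and $J$ is constant, the first claim follows.

Suppose a bisection starts with $|z_i-z_k|\le\eta$. Each step moves $z_i$ toward $z_k$ by half the current error bound, with either direction allowed at a tie. By induction, $|z_i-z_k|\le2^{-r}\eta$ after $r$ steps.

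For the local rule, suppose the $K+1$ scores differ by at most $\delta_s$ before stage $s$. Afterwards, each is within $2^{-h}\delta_s$ of the anchor's score, so they differ by at most $\delta_{s+1}$. Their final spread is thus at most

$$\delta=2^{(K+1)(1-h)}\delta_0=O(M^{-(K+1)/K}).$$

For the pooled rule, each member's score ends within $\delta=O(M^{-(I-1)/K})$ of $z_0$.

In both cases, adding $2\delta$ puts every member's score in $[z_0+\delta,z_0+3\delta]$. All calibrated log-indices have absolute value at most $(K+2)\delta_0\le\Lambda$. So the duels are valid, $S$ is hired in the final phase, and worker $0$ ranks next. By (4), the overpayment is at most $3Kc_{\max}\delta$.

For the general rule, the same bisection argument gives $|\Gamma(b)-\theta|\le\delta=O(M^{-(I-1)})$. Hence $S$ is hired, and each member's threshold exceeds its bid by at most $2\delta$. ■

The calibrated rules were described as if they had memory. We now check that the counts supply all of it.

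*Lemma 3:* The three calibrated rules are local, pooled, and general, respectively.

*Proof:* It suffices to recover, in every run, the next index or auction from the information that the class permits. At unreachable inputs, the rule may be defined arbitrarily within its class.

The counts at the end of exploration are constants. Let $x_i$ be the number of selections of worker $i$ since then.

*Announcement.* A worker is selected in all or none of the rounds of a block. The blocks after block $r$, together with calibration, last fewer than $2^{J-r}F$ rounds. So before the final phase, the binary digits of $\lfloor x_i/F\rfloor$ identify the completed blocks in which $i$ was selected.

After block 0, its count therefore reveals whether $i\in S$. After block $J$, it reveals all of $S$, and hence the calibration schedule. During calibration, $x_i\bmod F$ is the number of selections in that phase.

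*Calibration.* The sink's index depends only on $S$ and $t$. For any other worker, subtract from $x_i\bmod F$ its turns as a filler and one for each erasure it has completed. Both numbers are determined by $S$ and $t$. If it has filled $m$ slots with bits $\beta_1,\dots,\beta_m$, the result is

$$\sum_{k=1}^{m}\beta_k\ell_k+e,$$

where $e$ is its gain from a comparison or operation still in progress.

- If nothing is in progress, $e=0$.
- If it is keeping or copying, $0\le e\le\ell_{m+1}$, while the sum is a multiple of $2\ell_{m+1}$.
- If it is waiting to erase, $e\in\{0,1\}$, while the sum is even.

The schedule determines which case applies, so the bits and $e$ can be recovered. A duelist won the pending comparison exactly when $e>0$. In the local rule, a worker's own bits determine $\psi_i$. In the other two rules, all bits are visible.

*Final phase.* By Lemma 2, exactly the members of $S$ gain a selection in each round. Thus $x_i\ge2^JF$ still holds exactly when $i\in S$. The starting time of this phase is the same for all $S$ in the local rule, and is determined by $S$ in the other two. The counts at that time, and hence the recorded bits, can therefore be recovered. ■

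*Theorem 3:* Consider a class in Table I, assuming $I\ge3K/2$ for the general class. For every integer $M\ge\max\{2,\ln^2B\}$, the class contains a rule, independent of $U$ and the means $a_i$, such that at every separated bid vector

$$\mathbb EW=O(M),\qquad \mathbb EP=O(M+BM^{-\rho}).$$

The constants depend on the instance but not on $B$ or $M$. Taking $M=\lceil B^\gamma\rceil$ for large $B$ gives $\mathrm{Reg}(B)\le O(B^\gamma)$.

*Proof:* Put $v_i=\ln(\hat a_i/b_i)$ and $v^\circ=\max_{j\notin\mathcal K^*}v_j$. By Hoeffding's inequality, $\min_{i\in\mathcal K^*}v_i>v^\circ$ except with probability $2Ie^{-c'M}$, for some $c'>0$ depending on the instance. Since $W$, $P$, and $\omega$ are always $O(B)$, the exceptional event contributes $O(1)$ to each expectation. Assume that it does not occur.

For a calibrated rule, we then have $S=\mathcal K^*$, and Lemmas 2 and 3 give the result. Only the local class with $I=K+1$ remains. Here $\rho=1$, and we use the clock rule. The following argument holds for all $I>K$.

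Outsiders always have scores at most $v^\circ$. A member $i\in\mathcal K^*$ is therefore left out only when $z_i\le v^\circ$, which by (5) requires $d_i<\Lambda M$. Every wrong round increases such a $d_i$. So at most $K\Lambda M$ wrong rounds follow exploration.

Initially, $z_i=v_i-\Lambda\le v^\circ$. This score rises only when $i$ is left out, and then by at most $1/M$. Hence $z_i\le v^\circ+1/M$ throughout.

After $\Lambda M$ right rounds, every outsider has $d_j\ge\Lambda M$, so the best outside score equals $v^\circ$. By (4), each later right round has overpayment at most $Kc_{\max}/M$. The other $O(M)$ rounds contribute $O(M)$.

Finally, $M=\lceil B^\gamma\rceil$ balances $M$ and $BM^{-\rho}$, and Lemma 1 gives the regret bound. ■

### C. Regret of CMAB-DTD

*Theorem 4:* Let the bids be separated, and label the workers so that $r_1\ge\dots\ge r_K>r_{K+1}\ge\dots\ge r_I$. Under the index (2), $W=O(\ln B)$ almost surely, and

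$$\lim_{B\to\infty}\frac{\mathrm{Reg}(B)}{B}=u^*\Big(\frac1{C^*}-\frac1{C^\sharp}\Big),\qquad C^\sharp=\sum_{i=1}^K\min\Big\{\frac{a_i}{r_K},\,c_{\max}\Big\}.\tag{8}$$

The limit is positive whenever $r_1>r_K$ and $b_1<c_{\max}$.

*Proof:* The selections do not depend on $B$, so run the rule indefinitely. Work on the probability-one event that the running means of every sequence $(Y_{i,k})_k$ converge to $a_i$.

Every worker is selected infinitely often. Indeed, a worker selected finitely often has a ratio of order $\sqrt{g_t}$, whereas a worker selected infinitely often has ratio $o(\sqrt{g_t})$. If workers of the first kind existed, one of them would rank first in every late round, a contradiction.

It follows that $\phi_i/b_i\ge r_i-o(1)$ for every $i$. Every selected worker therefore has ratio at least $r_K-o(1)$. For $j>K$, this requires

$$\sqrt{g_t/\kappa_j}\ge b_j(r_K-r_j)-o(1).$$

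Thus $\kappa_j=O(\ln t)$, and only $O(\ln t)$ of the first $t$ rounds are wrong. For $i\le K$, we obtain $\kappa_i\sim t$ and $\phi_i\to a_i$.

Let $s<t$ be the last round in which worker $K+1$ was selected, and let $n$ be its count at the start of round $s$. Both tend to infinity with $t$. Observations are positive and $g_t$ is nondecreasing, so

$$\frac{\phi_{K+1}(t)}{b_{K+1}}\ge\frac{n}{n+1}\cdot\frac{\phi_{K+1}(s)}{b_{K+1}}\ge r_K-o(1).$$

In a right round, the best losing ratio is at least this value and at most $\phi_K/b_K=r_K+o(1)$. By (1), the total payment in right rounds converges to $C^\sharp$.

The first $t$ rounds therefore cost $C^\sharp t+o(t)$. Hence $\omega/B\to1/C^\sharp$ and $B^{-1}\sum_{t\le\omega}U(\mathcal K^t)\to u^*/C^\sharp$. Bounded convergence gives (8).

Each term of $C^\sharp$ is at least $b_i$. The first exceeds $b_1$ under the stated condition. ■

For example, take three statistically identical workers with costs in $[1,2]$, bids $(1.1,1.5,1.9)$, and $K=2$. Then $C^*=2.6$ and $C^\sharp=3$, so CMAB-DTD asymptotically loses $2/15$ of the benchmark utility.

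For $K=1$, the limit in (8) is zero. Part 3 of Theorem 2 still gives average regret $\Omega(B/\ln^2B)$ on every regular box.

### D. Truthfulness and Individual Rationality

With the history fixed, every auction in Section V is monotone in each bid and pays critical values. It is therefore truthful and individually rational within the round [13], in the sense proved in [1, Theorems 3 and 4].

*Remark 2:* Truthfulness over the whole horizon is incompatible with sublinear regret (3), whatever memory is allowed. This is the usual information-rent argument [13].

Take $b$ and $b'$ in a regular box that differ only by $b_i'=b_i+\eta$, where $i\in\mathcal K^*$ and $\eta>0$. A worker with cost $b_i$ earns at most $\mathbb E_bP$ by bidding truthfully. By bidding $b'_i$, it earns at least $\eta(T-\mathbb E_{b'}W)$. Whole-horizon truthfulness thus requires

$$\mathbb E_bP+\eta\,\mathbb E_{b'}W\ge\eta T.$$

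By Lemma 1, the larger of the two regrets is $\Omega(B)$. In particular, the rules of Theorem 3 can be manipulated by workers who plan across rounds.

## VII. Conclusion

Against a pay-as-bid benchmark, a count-based rule must hire wrong teams in order to refine its prices, even when every quality is known. This forces polynomial regret. For the class containing CMAB-DTD, the optimal exponent is $1/2$ when $I=K+1$ and $K/(2K+1)$ otherwise. CMAB-DTD itself generically has linear regret for $K\ge2$.

Two questions remain open. One is the optimal exponent for general auctions when $I<3K/2$, which our results place between $1/I$ and $K/(K+I-1)$. The other is whether a local index that is nonincreasing in the worker's count can achieve $o(\sqrt B)$ regret.
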